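# Distributed Allocation of One Resource With Smooth Convex Costs: The Optimal Rate in the Laplacian Parametrization Is $1/k^4$ up to Logarithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—** We study the allocation of one resource among agents with convex, $l$-smooth costs and no local constraints, on a fixed connected undirected network with Laplacian $L$. Write an optimal allocation as $x^*=x_0+Lz^*$, where $x_0$ is feasible. The inertial algorithm of Zhao, Liao and He has error $O(l\|L\|^2\|z^*\|^2/k^2)$ after $k$ rounds. We show that the best possible exponent in this bound is four. First, every $k$-round algorithm has worst-case error $\Omega(l\|L\|^2\|z^*\|^2/k^4)$ on paths with at least $4k+3$ agents, even with unlimited messages and computation. Second, we construct a deterministic algorithm that attains this rate on every such network, up to a power of $\log k$. Its output is exactly feasible, and its bound does not involve the network size, the spectral gap or strong convexity. It uses exact real arithmetic. Each agent broadcasts one number per round and evaluates its derivative $O(\log^3k)$ times in total. More generally, for each fixed integer $s\ge1$, the optimal exponent for $x^*=x_0+L^sz^*$ is $4s$.

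***Index Terms*—** Resource allocation, distributed algorithms, lower bounds, source conditions, Chebyshev acceleration.

## I. Introduction

In the resource allocation problem (RAP), $n$ agents with private costs solve

$$\min_{x\in\mathbb R^n} f(x)=\sum_{i=1}^n f_i(x_i)\qquad\text{s.t.}\qquad \sum_{i=1}^n x_i=\sum_{i=1}^n x_{0,i} \tag{1}$$

by communicating with their neighbors. Zhao, Liao and He [1] remove the constraint by substituting $x=x_0+Lz$, and apply Nesterov's scheme to $z$. The new objective is $l\varpi^2$-smooth, where $\varpi=\|L\|$. Started from $z=0$, their algorithm DDIDA therefore obeys the standard bound

$$f(x^k)-f(x^*)=O\big(l\varpi^2\|z^*\|^2/k^2\big),\qquad Lz^*=x^*-x_0. \tag{2}$$

They describe the rate $1/k^2$ as optimal. This article determines how far the exponent in (2) can be raised.

### A. Literature Review

*General convex costs.* Feasible gradient methods for (1) are studied in [2], [3], and an $o(1/k)$ rate is proved in [4]. Applying Nesterov's scheme to edge flows replaces $\varpi^2\|z^*\|^2$ in (2) by $\varpi\langle z^*,Lz^*\rangle$, with the same exponent. Yarmoshik et al. [5] give matching bounds for strongly convex problems with coupled constraints, and [6] treats more general affine constraints. The lower bounds in [5], like those of [7] for consensus, concern linear-span methods with vector variables and are stated in terms of the spectral gap.

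*Equal quadratic costs.* If all costs are quadratic with the same curvature, (1) is an averaging problem, and $x^*-x_0=L^sz^*$ is a classical source condition. Polynomial iterations then give squared error $O(k^{-4s})$ [8]. Gap-free accelerated gossip is developed in [9]. These arguments rely on linearity.

*Techniques used here.* Convex combinations of local solutions appear in [10] for resource allocation and in [11], [12] for linear programs. Our lower bound is an indistinguishability argument of the kind used in [11]. Bisection on one network-wide price is used in [13]. We also use Chebyshev acceleration [7], superimposed codes [14], count-min scores [15] and multiplicative reweighting [16].

### B. Motivations

The usual lower bound of order $1/k^2$ treats the objective as a black box in $z$. It ignores separability, and the averaging case suggests that $1/k^4$ may be possible. For general smooth convex costs, we know of no earlier bound of the form (2), uniform over networks, with an exponent above two.

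A natural approach lets each agent clear a market among nearby agents, weighted by a diffusion kernel. This meets two obstacles. A fast polynomial approximation of the kernel has signed weights and is accurate only in the Euclidean norm, and forcing accuracy at every agent in the usual way introduces a dependence on $n$. Moreover, different markets ask about different prices, whereas an agent broadcasts only one number per round.

### C. Statement of Contributions

For one resource and smooth convex costs on a fixed connected undirected graph, we prove the following (see Table I).

- No algorithm improves the exponent in (2) beyond four (Theorem 1).
- Exponent four is attained on every graph, up to logarithms of $k$ alone, with no more communication or derivative evaluations per round than DDIDA (Theorem 2).
- For $x^*=x_0+L^sz^*$ with fixed $s$, both statements hold with exponent $4s$.

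**TABLE I.** Worst-case error divided by $l\varpi^2\|z^*\|^2$

| Result | Numbers per broadcast | Error |
|---|---|---|
| DDIDA [1] | 1 | $\Theta(k^{-2})$ |
| Theorem 2 | 1 | $O(k^{-4}\log^{29}k)$ |
| Corollary 1 | $k^{O(1)}$ | $O(k^{-4}\log^{4}k)$ |
| Any algorithm, on long paths (Theorem 1) | unlimited | $\Omega(k^{-4})$ |

Section II gives the model and two basic lemmas. Section III proves the lower bound, Section IV presents the algorithm, and Section V concludes. The appendices contain the convergence proof.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm. Inequalities, absolute values, positive parts and products of two vectors are entrywise. The integer $s\ge1$ is fixed, and constants in $O(\cdot)$ depend only on $s$. We use the Schur test: a nonnegative matrix with row sums at most $a$ and column sums at most $b$ has norm at most $\sqrt{ab}$.

## II. Graph Theory, Resource Allocation Problem and Local Markets

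### A. Graph Theory and Algorithm Model

*Assumption 1:* The graph is fixed, undirected and connected, with nonnegative adjacency matrix $A=(a_{ij})$ and Laplacian $L$.

*Assumption 2:* Each $f_i:\mathbb R\to\mathbb R$ is convex with an $l$-Lipschitz derivative, and (1) has a minimizer $x^*$.

By connectivity, $L^sz^*=x^*-x_0$ always has a solution. By optimality, all $f_i'(x_i^*)$ equal a common price $p^*$.

*Definition 1:* A *$k$-round algorithm* returns a feasible $x$ in which $x_i$ depends on the costs only through those of agents within distance $k$ of $i$. It is a *one-number algorithm* if, in each round, each agent broadcasts one real number and evaluates its own derivative at most once.

An iteration of DDIDA takes two such rounds. In our algorithm, an agent needs to know only $l,\varpi,s,k$, its initial allocation and its edge weights.

### B. Normalization and Regularization

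For the upper bounds, we translate and rescale so that $x_0=0$, $\varpi=1$ and $l=1/2$. The row sums of $A$ are then at most one. Put

$$q_i=f_i'(0),\qquad e=q-p^*\mathbf 1,\qquad X=\|x^*\|,$$

so that $\|e\|\le X$.

Let $\tau\ge2$. Let $\phi_i$ be the piecewise linear interpolant of $f_i'$ at $0$ and the points $\pm(1+\tau^{-2})^r$, $r\in\mathbb Z$. Define

$$g_i(x)=f_i(0)+\int_0^x\phi_i+\frac{x^2}{2\tau^2},\qquad \xi_i=(g_i')^{-1},$$

$$D_i(x)=g_i(x)-p^*x-\min_y\{g_i(y)-p^*y\},\qquad D(x)=\sum_iD_i(x_i).$$

Thus $\xi_i(\theta)$ is the amount that agent $i$ wants at price $\theta$.

*Lemma 1:*

(a) The difference quotients of $\xi_i$ lie in $[1,\tau^2]$, and $\xi_i(q_i)=0$. A value of $\xi_i$ can be computed exactly from $O(\log\tau)$ values of $f_i'$.

(b) $D_i(x+y)\le2D_i(x)+y^2$ and $D_i(\xi_i(\theta))\le\tau^2(\theta-p^*)^2/2$.

(c) $D(x^*)\le X^2/\tau^2$, and every feasible $x$ satisfies $f(x)-f(x^*)\le D(x)+X^2/\tau^2$.

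*Proof:* The slopes of $g_i'$ lie in $[\tau^{-2},1]$. Hence $\xi_i(\theta)$ lies between $\theta-q_i$ and $\tau^2(\theta-q_i)$. For $\theta\neq q_i$, this range meets $O(\tau^2\log\tau)$ interpolation cells, and binary search proves (a). Part (b) follows because $D_i$ is 1-smooth and $\tau^{-2}$-strongly convex with minimum zero.

Next, $|\phi_i(x)-f_i'(x)|\le|x|/(2\tau^2)$, so $f_i\le g_i\le f_i+x^2/\tau^2$. Since $x_i^*$ minimizes $f_i(y)-p^*y$, we get $D_i(x_i^*)\le g_i(x_i^*)-f_i(x_i^*)$. For feasible $x$, we also have $\sum_i(g_i(x_i)-g_i(x_i^*))=D(x)-D(x^*)$. These facts give (c). □

### C. Local Markets

*Lemma 2:* Let $w_i\ge0$ have sum $\bar w>0$, and put

$$G(\theta)=\sum_iw_i\xi_i(\theta),\qquad V=2\sum_iw_iD_i(x_i^*)+\frac{\langle w,x^*\rangle^2}{\bar w}.$$

Then, for every $\theta$,

$$0\le\sum_iw_iD_i(\xi_i(\theta))\le V+(\theta-p^*)G(\theta). \tag{3}$$

*Proof:* The point $\xi_i(\theta)$ minimizes $D_i(y)-(\theta-p^*)y$. Compare it with $y_i=x_i^*-\langle w,x^*\rangle/\bar w$, which satisfies $\langle w,y\rangle=0$. Sum with weights $w_i$ and apply Lemma 1(b). □

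For a symmetric stochastic matrix $W$, let $p_j^W$ be the root of $\sum_iW_{ji}\xi_i(\theta)$, and put $x_i^W=\sum_jW_{ji}\xi_i(p_j^W)$. This allocation is feasible. By (3) and convexity,

$$D(x^W)\le2D(x^*)+\|Wx^*\|^2. \tag{4}$$

## III. A Lower Bound for All Distributed Algorithms

*Theorem 1:* Let $l,\rho>0$ and let Assumption 1 hold. Let $U$ be a nonempty set of agents, and let $z$ satisfy $(L^sz)_i=1$ for all $i$ within distance $k$ of $U$. For every $k$-round algorithm, possibly randomized, there are quadratic costs of curvature $l$ with $x^*-x_0=L^sz^*$, $\|z^*\|\le\rho$, and

$$\mathbb E f(x)-f(x^*)\ge\frac{l\rho^2|U|}{8\|z\|^2}. \tag{5}$$

In particular, on the unit-weight path with $n\ge4k+2s+1$ and $k\ge s$, the worst-case error is at least

$$\frac{((2s)!)^2}{24}\cdot\frac{l\varpi^{2s}\rho^2}{(6k)^{4s}}. \tag{6}$$

This holds even if the agents know the graph and $\rho$.

*Proof:* Take $x_0=0$, $\beta=\rho/\|z\|$ and $f_i(x)=\frac l2(x-b_i)^2$. In the first instance $b=\beta L^sz$, so $x^*=b$ and $z^*=\beta z$. In the second $b=\beta\mathbf 1$, so $x^*=0$ and $z^*=0$. In both, a feasible $x$ has error $\frac l2\|x-x^*\|^2$.

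An agent $i\in U$ has the same output distribution in the two instances, while its optimal allocations are $\beta$ and $0$. Since $(x_i-\beta)^2+x_i^2\ge\beta^2/2$, the two expected errors sum to at least $l\beta^2|U|/4$. This proves (5).

On the path, put $r=2k+s$ and label $2r+1$ consecutive agents $-r,\dots,r$. Let $z_i=(-1)^si^{2s}/(2s)!$ on these agents and $z_i=0$ elsewhere. Then $(L^sz)_i=1$ for $|i|\le2k$, so $U=\{|i|\le k\}$ is admissible. Now (6) follows from $\|z\|^2\le3|U|(3k)^{4s}/((2s)!)^2$ and $\varpi\le4$. □

*Remark 1:* On paths, (6) is sharp up to a constant when messages and computation are unlimited. Let $W$ be the $2s$-th power of the moving average over $2r+1$ agents, reflected at the ends. Its cosine expansion gives $\|WL^s\|\le(2/(2r+1))^{2s}$, and $x^W$ is computable in $4sr$ rounds. Apply (4) and Lemma 1(c) with $r=\lfloor k/(4s)\rfloor$ and $\tau=(2k)^{2s}$.

*Remark 2:* A classical polynomial argument shows that (2) is tight for DDIDA itself. For $f(x)=\frac l2\|x-Lz^*\|^2$ and $x_0=0$, its error after $k$ iterations is $\frac l2\|L\psi(L^2)z^*\|^2$, where $\deg\psi\le k$ and $\psi(0)=1$. Bernstein's inequality gives $\max_{[0,\varpi]}|\lambda\psi(\lambda^2)|\ge\varpi/(2k+1)$, and the eigenvalues of long paths become dense in this interval.

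## IV. Distributed Zoned Bisection Algorithm (DZBA)

Let $t$ be large and put

$$H=(I+tL)^{-1},\qquad R=H^s,\qquad S=(I+2tL)^{-1},\qquad \mathcal V=\|Rx^*\|^2.$$

The three matrices are symmetric and stochastic. We aim to match the guarantee (4) for $W=R$ in about $\sqrt t$ rounds.

The agents form zones in which prices have a common scale, so that Euclidean approximation errors are harmless. Each agent then runs a market in its zone by bisection. A market that loses much weight through the zone boundary can use the lost weight both to learn $p^*$ and to discharge its imbalance.

The parameters are

$$\tau=t^s,\qquad \delta=\tau^{-4},\qquad K=\tau^{30},\qquad \zeta=\tau^{-C_0},\qquad J=\lceil2\log_2(1/\zeta)\rceil.$$

The symbol $\Pi$ denotes a factor, possibly different at each occurrence, that is at most $\tau^C$ for $t\ge t_0(s,C_0)$. Here $C$ is an absolute constant **independent of $C_0$**. We fix $C_0$ so large that $\Pi\zeta\le\tau^{-4}$ at each of the finitely many occurrences. Since $\|Rx^*\|\ge(1+t)^{-s}X$,

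$$X^2/\tau^2=O(\mathcal V). \tag{7}$$

### A. Filters and Local Scales

For a set $Z$ of agents, let $H_Z=(I+tL_{ZZ})^{-1}$ and $R_Z=H_Z^s$, where $L_{ZZ}$ is the principal submatrix. Both matrices are nonnegative.

Chebyshev iteration gives polynomials of degree $O(\sqrt t\log t)$ that approximate $(1+t\lambda)^{-s}$ and $(1+2t\lambda)^{-1}$ within $\zeta^3$ on $[0,1]$ and equal one at zero. They define symmetric matrices $\hat R,\hat R_Z,\hat S$ within $\zeta^3$ of $R,R_Z,S$ in norm. A product with any of them takes $O(\sqrt t\log t)$ one-number rounds.

Define

$$o_i=\sum_ja_{ij}|q_i-q_j|,\qquad \bar h=2tSo,\qquad h=(2t\hat So)_+,\qquad \Delta=|h-\bar h|.$$

Since $\|o\|\le2X$, we have $\|h\|=O(tX)$ and $\|\Delta\|\le4t\zeta^3X$. If $q$ is constant, the algorithm below returns the optimal point $0$. We therefore assume that $q$ is not constant, so $\bar h>0$.

*Lemma 3:* If $M$ is a product of at most $s+1$ factors, each equal to $H$ or $A$, then for every $j$,

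$$(M\bar h)_j+(M^T\bar h)_j+\sum_iM_{ji}|q_i-q_j|=O(\bar h_j).$$

*Proof:* The identity $HS=2S-H$ gives $H\bar h\le2\bar h$ and $H\le2S$. The identity $(I+2tL)\bar h=2to$ gives $A\bar h+o\le2\bar h$. For $y=|q-q_j\mathbf 1|$ we have $|Ly|\le o$ and $Hy=y-tHLy$, so $(Hy)_j\le t(Ho)_j\le\bar h_j$. This proves the claim for one factor. Products follow by induction and the triangle inequality, since all row sums are at most one. □

### B. Zones and Leakage

For $(a,b)\in\mathbb Z^2$, define a *zone* with *unit* $\Lambda=K^{a+2}$ by

$$Z=\{i:\ K^{a-1}\le h_i<K^{a+2},\ \ (b-1)\Lambda\le q_i<(b+2)\Lambda\}.$$

Its *window* is $[(b-1)\Lambda,(b+2)\Lambda]$. Its *hosts* are the agents with $K^a\le h_j<K^{a+1}$ and $b\Lambda\le q_j<(b+1)\Lambda$.

An agent with $h_j>0$ belongs to nine zones and is a host of exactly one, denoted $Z(j)$. Zones with the same $(a,b)$ modulo 3 are disjoint, so all zones can be processed in nine passes. For $i\in Z$ we have $h_i<\Lambda_Z\le K^3h_i$. Hence

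$$\sum_Z\Lambda_Z^2|Z|\le\Pi X^2. \tag{8}$$

Let row $j$ of $P$ be row $j$ of $R_{Z(j)}$, extended by zeros, and let it vanish if $h_j=0$. Define $\hat P$ in the same way from $\hat R_{Z(j)}$. The *leakage matrices* are

$$\Gamma=2R-P-P^T,\qquad \hat\Gamma=2\hat R-\hat P-\hat P^T.$$

Because each agent lies in at most nine zones, $\|\hat P-P\|\le3\zeta^3$ and $\|\hat\Gamma-\Gamma\|\le8\zeta^3$.

*Lemma 4:* We have $0\le P\le R$. Moreover, $\Gamma\le F+E$ for symmetric nonnegative matrices with

$$\|F\|=O(\tau^{-14}),\qquad \|Eh\|\le\Pi\zeta^3X.$$

*Proof:* Extend $H_Z$ by zeros. On rows in $Z$, the equation $(I+tL)H=I$ gives $H=H_Z+tH_ZA1_{Z^c}H$, where $1_{Z^c}$ is the coordinate projection. In particular, $H_Z\le H$. Telescoping $H^s-H_Z^s$ shows that, for $h_j>0$,

$$0\le(R-P)_{ji}\le t\sum_{u=1}^s\ \sum_{v\notin Z(j)}(H^uA)_{jv}(H^{s-u+1})_{vi}. \tag{9}$$

Fix $M=H^uA$, whose row and column sums are at most one. Call $(j,v)$ *far* if

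$$\bar h_j\ge K\bar h_v/4,\quad\text{or}\quad \bar h_v\ge K\bar h_j/4,\quad\text{or}\quad |q_v-q_j|\ge K\bar h_j/4.$$

By Lemma 3, the entries of $M$ of the first kind have column sums $O(1/K)$. Those of the other two kinds have row sums $O(1/K)$. By the Schur test, the far pairs contribute to (9) a matrix $F_0$ of norm $O(t/\sqrt K)=O(\tau^{-14})$.

Now suppose that $v\notin Z(j)$ and $(j,v)$ is not far. One of the following holds:

$$h_v<h_j/K,\qquad h_j<h_v/K,\qquad |q_v-q_j|>Kh_j.$$

In the first case,

$$\bar h_v\le\bar h_j/K+\Delta_j+\Delta_v\le\bar h_v/4+\Delta_j+\Delta_v.$$

The second case is symmetric, and in the third $h_j<\bar h_j/4$. In each case $\min(\bar h_j,\bar h_v)\le2(\Delta_j+\Delta_v)$, and so $\max(\bar h_j,\bar h_v)\le K(\Delta_j+\Delta_v)$. The restriction $M'$ of $M$ to these pairs therefore satisfies

$$M'\bar h\le K(\Delta+M\Delta),\qquad M'^T\bar h\le K(\Delta+M^T\Delta).$$

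Let $E_0$ consist of their contribution to (9), together with the rows of $R$ for which $h_j=0$. On those rows $\bar h_j=\Delta_j$. We have $\|E_0\|=O(t)$, and Lemma 3 gives $\|E_0\bar h\|+\|E_0^T\bar h\|=O(tK\|\Delta\|)$. Take $F=F_0+F_0^T$ and $E=E_0+E_0^T$. □

### C. The Algorithm

We need $2^J$ subsets of $\{1,\dots,m\}$ such that none is covered by $3J+3$ others [14]. They exist with $m=3J(3J+4)^2$: include each element independently with probability $1/(3J+4)$ and take a union bound. All agents use the same family.

**Step 1 (zones).** The agents broadcast $q$, compute $h$ and broadcast $h$. Each now knows its own zones and those of its neighbors.

**Step 2 (grounding).** They compute

$$\hat\nu=\hat\Gamma\mathbf 1=2\mathbf 1-\hat P\mathbf 1-\hat P^T\mathbf 1,\qquad \hat\sigma=\mathbf 1-\hat P^T\mathbf 1,\qquad \hat\Gamma q.$$

A host $j$ is *grounded* if $\hat\nu_j\ge\delta$. It then lets $\pi_j$ be the projection of $(\hat\Gamma q)_j/\hat\nu_j$ onto the window of $Z(j)$, and sets $y_j=\xi_j(\pi_j)$. All other agents set $y_j=0$.

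**Step 3 (bisection).** This step runs in every zone $Z$. Write $Q=R_Z$ and $\hat Q=\hat R_Z$. We use *zone units*: prices and allocations are divided by $\Lambda$, and costs by $\Lambda^2$. The window then has length 3, and $|\xi_i|\le3\tau^2$ on it.

Host $j$ keeps a bracket $[\theta_j^-,\theta_j^+]$ of width $w_j$. Each endpoint has an *offer* $(Y_{ji}^\pm)_{i\in Z}$, of which the host knows only the total $\hat G_j^\pm=\sum_i\hat Q_{ji}Y_{ji}^\pm$. Initially the bracket is the window, $Y_{ji}^\pm=\xi_i(\theta_j^\pm)$, and all hosts are active. The *stake* of a host is

$$\Phi_j=\begin{cases}\tau^2w_j^2,&j\text{ grounded},\\ w_j\min\{(-\hat G_j^-)_+,\,(\hat G_j^+)_+,\,3\tau^2\},&\text{otherwise}.\end{cases}$$

There are $J$ stages. In a given stage, the active brackets are dyadic subintervals of the window of one width. Assign distinct code sets $\Sigma(\theta)$ to the midpoints of all such subintervals, and let $\theta_j$ be the midpoint for host $j$. Each agent $i\in Z$ starts the stage with an empty list of midpoints. Let $U_i$ be the union of the code sets on its list.

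*(a) Ballots.* Repeat the following $J$ times.

- Each active host computes $\hat u_j=\sum_i\hat Q_{ji}|\Sigma(\theta_j)\setminus U_i|$ and its vote $\gamma_j=\Phi_j/\max(\hat u_j,\zeta)$.
- For every $c\le m$, each agent computes $T_i(c)=\sum_{j\text{ active}}\hat Q_{ij}\gamma_j1[c\in\Sigma(\theta_j)]$.
- Each agent lists the three unlisted midpoints with the highest scores $\min_{c\in\Sigma(\theta)}T_i(c)$, or all of them if fewer remain.

*(b) Offers.* For each listed $\theta$, agent $i$ chooses $c\in\Sigma(\theta)$ outside the code sets of its other listed midpoints, and puts $b_i(c)=\xi_i(\theta)$. Its other $b_i(c)$ are zero. Its offer to host $j$ is $\sum_{c\in\Sigma(\theta_j)}b_i(c)$. This equals $\xi_i(\theta_j)$ if $\theta_j$ is listed, and is always bounded by $\Pi$ in absolute value.

*(c) Halving.* Each active host recomputes $\hat u_j$. If $\hat u_j>3\zeta$, it *retires* and keeps its bracket permanently. Otherwise it replaces one endpoint by $\theta_j$, together with the new offer. A grounded host keeps a half containing $\pi_j$. Any other host replaces the upper endpoint if the new total is nonnegative, and the lower endpoint if it is negative.

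**Step 4 (settlement).** Return to the original units. Host $j$ chooses $\alpha_j\in[0,1]$ to minimize the absolute value of $\hat G_j=\alpha_j\hat G_j^-+(1-\alpha_j)\hat G_j^+$. Put

$$Y_{ji}=\alpha_jY_{ji}^-+(1-\alpha_j)Y_{ji}^+,\qquad r_j=\hat G_j+\hat\sigma_jy_j,$$

with $r_j=0$ if $h_j=0$. Let $d_j=r_j/\hat\nu_j$ for grounded $j$, and $d_j=0$ otherwise. The output is

$$x_i=\sum_j\hat P_{ji}Y_{ji}+\hat\sigma_iy_i-r_i1[i\text{ not grounded}]-(\hat\Gamma d)_i. \tag{10}$$

Each ballot and each set of offers takes $O(m)$ products with $\hat Q$. Within a zone, $Y_{ji}$ is a sum of $Jm+2$ terms, each the product of a number in $[0,1]$ known to $j$ and a number known to $i$. The first sum in (10) therefore takes $O(Jm)$ products.

### D. Convergence Rate

*Theorem 2:* Let Assumptions 1 and 2 hold, and let $t\ge t_0(s)$. In exact arithmetic, DZBA is a deterministic one-number algorithm that uses $O(\sqrt t\log^6t)$ rounds and $O(\log^3t)$ derivative evaluations per agent. Its output is feasible and satisfies

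$$f(x)-f(x^*)=O(l\log^5t)\,\big\|(I+tL/\varpi)^{-s}(x^*-x_0)\big\|^2. \tag{11}$$

Consequently, for every $k\ge2$ there is a $k$-round one-number algorithm such that, whenever $L^sz^*=x^*-x_0$,

$$f(x)-f(x^*)=O\left(\frac{l\varpi^{2s}\|z^*\|^2\log^{24s+5}k}{k^{4s}}\right). \tag{12}$$

*Proof:* See Appendices A–C. □

*Corollary 1:* If $k^{O(1)}$ broadcast numbers and derivative evaluations are allowed per round, the logarithmic factor in (12) can be reduced to $\log^{4s}k$.

*Proof:* See Appendix C. □

*Remark 3:* The horizon need not be known. Restart from $x_0$ with doubling budgets and hold the last completed output. The allocation held is always feasible and satisfies (12) at every round $k\geq2$.

## V. Conclusion

For one resource and smooth convex costs, the best exponent in the network-independent bound (2) is four. The lower bound allows unlimited messages and computation, while the upper bound needs one number per round and polylogarithmically many derivatives.

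The constants and logarithmic powers are large, and we make no claim that DZBA is practical. It remains open whether any logarithm is necessary on general graphs, and whether exponent four holds uniformly in the number of resources.

## Appendix A: Exceptional Agents

A *zone product* is a product with some $\hat R_Z$ performed by DZBA, other than those inside $\hat\Gamma q$ and $\hat\Gamma d$. Each zone performs $O(J^5)$ of them. In zone units their inputs are bounded entrywise by $\Pi/\zeta$, regardless of earlier errors. Each therefore differs from the product of $R_Z$ with the same input by a vector of norm at most

$$\Pi\zeta^2|Z|^{1/2}. \tag{13}$$

Put $\nu=\Gamma\mathbf 1$ and $\sigma=\mathbf 1-P^T\mathbf 1$. Then $\nu=(R-P)\mathbf 1+\sigma$, and both terms are nonnegative. Define

$$\omega=\Delta+E|e|+|(\hat\Gamma-\Gamma)e|+|\hat\nu-\nu|\,|e|.$$

Call $j$ *bad* if $\omega_j\ge h_j/K$, or if some zone product has error greater than $\zeta/m$ at $j$. Otherwise call it *good*. Let $B$ be the set of bad agents. It contains every agent with $h_j=0$.

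For good grounded $j$, let $V_j=\tau^2(\pi_j-p^*)^2$. For other good $j$, let $V_j$ be the quantity $V$ of Lemma 2 with weights $(P_{ji})_i$.

*Lemma 5:* We have

$$\sum_{j\in B}h_j^2\le\Pi\zeta^2X^2,\qquad \sum_{j\notin B}V_j=O(\mathcal V). \tag{14}$$

A good agent satisfies $|\pi_j-q_j|=O(\tau^4h_j)$ if it is grounded, and $\nu_j\le2\delta$ otherwise.

*Proof:* By (13), the products in $Z$ make at most $\Pi\zeta^2|Z|$ agents bad. By (8), all such agents contribute at most $\Pi\zeta^2X^2$ to the first sum.

The same two estimates give $\|h(\hat\nu-\nu)\|\le\Pi\zeta^2X$. With Lemma 4 and Cauchy–Schwarz, this yields $\langle h,\omega\rangle\le\Pi\zeta^2X^2$. The remaining bad agents contribute at most $K\langle h,\omega\rangle$, which proves the first bound.

Let $j$ be good and not grounded. Then $\nu_j\le\delta+10\zeta\le2\delta$. Hence $(P\mathbf 1)_j\ge1/2$ and

$$(Px^*)_j^2\le2(Rx^*)_j^2+4\delta\sum_iR_{ji}(x_i^*)^2.$$

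By Lemma 1(c) and (7), these $V_j$ sum to $O(\mathcal V)$.

Let $j$ be good and grounded. Then $\bar h_j\le2h_j$, and Lemma 3 gives

$$|(\hat\Gamma q)_j-\hat\nu_jq_j|\le\sum_i\Gamma_{ji}|q_i-q_j|+\omega_j=O(h_j).$$

The unprojected price is thus within $O(\tau^4h_j)<Kh_j$ of $q_j$, so the projection in Step 2 does nothing. It follows that

$$|\pi_j-p^*|=|(\hat\Gamma e)_j|/\hat\nu_j\le\tau^4\big((F|e|)_j+h_j/K\big).$$

These $V_j$ sum to $O(\tau^{-18}X^2)=O(\mathcal V)$. □

## Appendix B: Analysis of the Bisection

For a good host with its final bracket, define

$$\tilde Y_{ji}=\alpha_j\xi_i(\theta_j^-)+(1-\alpha_j)\xi_i(\theta_j^+),$$

$$C_j=\sum_iP_{ji}\big[\alpha_jD_i(\xi_i(\theta_j^-))+(1-\alpha_j)D_i(\xi_i(\theta_j^+))\big].$$

*Lemma 6:* Every good host satisfies $\sum_iP_{ji}|Y_{ji}-\tilde Y_{ji}|\le\Pi\zeta h_j$. It satisfies $|r_j|=O(\tau^6h_j)$ if it is grounded, and $|r_j|\le\Pi\zeta h_j$ otherwise. Moreover,

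$$\sum_{j\notin B}C_j=O(J^5\mathcal V).$$

*Proof:* We work in one zone, in zone units. Let $G_j(\theta)=\sum_iQ_{ji}\xi_i(\theta)$ and $G_j^\pm=G_j(\theta_j^\pm)$. Let $u_j$ be $\hat u_j$ with $Q$ in place of $\hat Q$. Good hosts have $|u_j-\hat u_j|\le\zeta$.

*1) Accuracy of offers.* When a good host halves its bracket, $u_j\le4\zeta$. By the code property, the agents that have not listed $\theta_j$ have total weight at most $u_j$. Thus, at all times,

$$\sum_iQ_{ji}|Y_{ji}^\pm-\xi_i(\theta_j^\pm)|\le\Pi\zeta,\qquad |\hat G_j^\pm-G_j^\pm|\le\Pi\zeta. \tag{15}$$

This gives the first claim.

*2) The stake bounds the cost.* Let $j$ be good and not grounded. Initially $G_j^-\le0\le G_j^+$. The halving rule then preserves $\hat G_j^-\le\zeta$ and $\hat G_j^+\ge-\zeta$. Hence $|r_j|=|\hat G_j|\le\zeta$, and $\bar G=\alpha_jG_j^-+(1-\alpha_j)G_j^+$ satisfies $|\bar G|\le\Pi\zeta$. By (3),

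$$C_j-V_j\le(\theta_j^--p^*)\bar G+w_j(1-\alpha_j)G_j^+=(\theta_j^+-p^*)\bar G-w_j\alpha_jG_j^-.$$

Using both expressions, (15) and $|G_j^\pm|\le3\tau^2$, we get

$$C_j\le V_j+\Phi_j+\Pi\zeta(1+|e_j|). \tag{16}$$

If $j$ is good and grounded, its bracket contains $\pi_j$, and (16) follows from Lemma 1(b). In this case $G_j(\pi_j)$ is a convex combination of $G_j^\pm$, so $|\hat G_j|\le|G_j(\pi_j)|+\Pi\zeta$. In the original units, Lemmas 1(a), 3 and 5 bound both $|G_j(\pi_j)|$ and $|y_j|$ by $O(\tau^6h_j)$. Since $|\hat\sigma_j|\le2$, the bound on $r_j$ follows.

*3) Brackets far from $p^*$ have small stakes.* Fix a stage with bracket width $w$. Call a dyadic interval *near* if its distance from $p^*$ is less than $w$, and *distant* otherwise. Use the same words for its midpoint and its active hosts. At most three midpoints are near. Every good distant host satisfies

$$\Phi_j\le V_j+\Pi\zeta. \tag{17}$$

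For a grounded host, this holds because $w\le|\pi_j-p^*|$. For any other host with $\theta_j^--p^*\ge w$, (3) gives $w(-G_j^-)_+\le V_j$, and (15) applies. The case $p^*-\theta_j^+\ge w$ is symmetric.

*4) Little stake retires.* Put

$$\mathcal W_Z=\sum_{j\text{ good host of }Z}V_j+\Pi\big(\zeta|Z|+|B\cap Z|/\zeta\big).$$

Consider one ballot. Let $U_i,u_j$ denote values before it, and $u_j'$ the value after it. For good hosts,

$$\gamma_ju_j\le2\Phi_j,\qquad \gamma_j\ge\Phi_j/(u_j+\zeta). \tag{18}$$

All hosts have $\gamma_j\le\Pi/\zeta$ and $u_j\le m$. By (17), $\sum_{j\text{ distant}}\gamma_ju_j=O(\mathcal W_Z)$.

Suppose a good agent $i$ still has not listed a near midpoint $\theta$ after this ballot. One of its three new midpoints, say $\theta'$, must be distant. Choose $c\in\Sigma(\theta')$ outside $U_i$ and outside the code sets of all near midpoints. The score of $\theta$ is at most that of $\theta'$, which is at most $T_i(c)$. Since $Q\ge0$ and $i$ is good,

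$$\sum_{j:\theta_j=\theta}Q_{ij}\gamma_j\le\sum_{j\text{ distant}}Q_{ij}\gamma_j|\Sigma(\theta_j)\setminus U_i|+2\zeta.$$

Multiply by $m$ and sum over all such pairs $(i,\theta)$. Listed midpoints contribute nothing to $u_j'$, and each bad agent contributes at most $\Pi/\zeta$ to $\sum_j\gamma_ju_j'$. By symmetry of $Q$,

$$\sum_{j\text{ near}}\gamma_ju_j'=O(m\mathcal W_Z).$$

By (18), the good near hosts with $u_j'>(u_j+\zeta)/2$ have total stake $O(m\mathcal W_Z)$. A good host for which this never happens during the stage finishes with $u_j\le\zeta+m2^{-J}\le2\zeta$, and does not retire.

Sum over the $J^2$ ballots, and use (17) for distant hosts. The good hosts that ever retire have total stake $O(J^2m\mathcal W_Z)$. Every host that never retires ends with $w_j=3\cdot2^{-J}$, so its stake is at most $\Pi\zeta$.

Finally, sum (16), multiply by $\Lambda_Z^2$ and sum over zones. By (8) and (14), all the error terms total at most $\Pi\zeta X^2$. The claim follows from (7), (14) and $m=O(J^3)$. □

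## Appendix C: Proofs of Theorem 2 and Corollary 1

*1) Feasibility and resources.* We have $\sum_i\hat P_{ji}Y_{ji}=\hat G_j$. By symmetry of $\hat\Gamma$,

$$\mathbf 1^T\hat\Gamma d=\hat\nu^Td=\sum_{j\text{ grounded}}r_j.$$

Summing (10) therefore gives $\sum_ix_i=0$ exactly. Each agent takes part in $O(J^2m)=O(\log^5t)$ products and evaluates $\xi_i$ at $O(J^2)$ prices. This gives the stated resource bounds.

*2) Removing the approximations.* Set $\tilde Y_{ji}=0$ for $j\in B$, and define

$$\tilde x_i=\sum_jP_{ji}\tilde Y_{ji}+\sigma_iy_i.$$

Call a vector *negligible* if its squared norm is at most $\Pi\zeta X^2$. By (8) and (13), the vectors with entries

$$\sum_j(\hat P-P)_{ji}Y_{ji},\qquad (\hat\sigma_i-\sigma_i)y_i,\qquad \hat G_j-\sum_iP_{ji}Y_{ji}$$

are negligible. Whenever $P_{ji}>0$, both $|Y_{ji}|$ and $|\tilde Y_{ji}|$ are at most $\Pi h_j$. Convexity, Lemma 6 and (14) give

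$$\sum_i\Big(\sum_jP_{ji}(Y_{ji}-\tilde Y_{ji})\Big)^2\le\sum_{i,j}P_{ji}(Y_{ji}-\tilde Y_{ji})^2\le\Pi\zeta X^2.$$

Up to a negligible vector, $|r|\le\Pi h$. By (14), the restrictions of $r$ and $d$ to $B$ are therefore negligible. By Lemma 6, so is the restriction of $r$ to good agents that are not grounded.

Let $d'$ be the restriction of $d$ to good agents. Lemma 6 gives $|d'|\le O(\tau^{10})h$, so Lemma 4 gives

$$\|\hat\Gamma d'\|\le O(\tau^{10})\big((\|F\|+8\zeta^3)\|h\|+\|Eh\|\big)=O(X/\tau^3).$$

Since $\|\hat\Gamma\|\le3$, these estimates and (7) show that

$$\|x-\tilde x\|^2=O(\mathcal V). \tag{19}$$

*3) Cost at ordinary agents.* Let $\beta_i=\sum_{j\in B}P_{ji}$ and $B'=B\cup\{i:\beta_i>\delta\}$. Since $P_{ji}>0$ implies $h_i\le K^2h_j$, we have $\sum_i\beta_ih_i^2\le K^4\sum_{j\in B}h_j^2$. Hence

$$\sum_{i\in B'}h_i^2\le\Pi\zeta^2X^2. \tag{20}$$

The number $\tilde x_i$ is a convex combination of the values $\xi_i(\theta_j^\pm)$ for good $j$, of $0$ with weight $\beta_i$, and of $y_i$ with weight $\sigma_i$.

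Let $i\notin B'$. Lemma 1(b) gives $\beta_iD_i(0)\le\delta\tau^2e_i^2$. The term $\sigma_iD_i(y_i)$ is at most $V_i$ if $i$ is grounded. Otherwise $\sigma_i\le2\delta$, and the term is at most $\delta\tau^2e_i^2$. By convexity and Lemmas 5 and 6,

$$\sum_{i\notin B'}D_i(\tilde x_i)\le\sum_{j\notin B}(C_j+V_j)+2X^2/\tau^2=O(J^5\mathcal V). \tag{21}$$

*4) Cost at exceptional agents.* We compare with the allocation $x^R$ of (4). Lemmas 1(a) and 3 give $|p_j^R-q_j|=O(\tau^2\bar h_j)$, and then $|x_i^R|=O(\tau^4\bar h_i)$. Also $|\tilde x_i|\le\Pi h_i$. By Lemma 1(b), (4) and (20),

$$\sum_{i\in B'}D_i(\tilde x_i)\le2D(x^R)+\Pi\sum_{i\in B'}(h_i^2+\Delta_i^2)=O(\mathcal V). \tag{22}$$

*5) Conclusion.* Combining (19), (21) and (22) with Lemma 1(b), (c) gives $f(x)-f(x^*)=O(J^5\mathcal V)$. Undoing the normalization proves (11).

For (12), note that $\|(I+tL/\varpi)^{-s}L^s\|\le(\varpi/t)^s$, and take $t$ to be a sufficiently small constant multiple of $k^2/\log^{12}k$. For $k$ below a constant depending on $s$, return $x_0$, whose error is at most $\frac l2\varpi^{2s}\|z^*\|^2$. This proves Theorem 2. □

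For Corollary 1, each zone computes $\hat Q\xi(\theta)$ in parallel for all $2^J+1=O(\zeta^{-2})$ dyadic prices in its window. The hosts bisect locally with the exact offers $\xi_i(\theta)$, so there are no ballots and no host retires. The products in the settlement are also run in parallel. The total is $O(\sqrt t\log t)$ rounds.

There are now $O(\zeta^{-2})$ zone products, with inputs bounded by $\Pi$, so each has error at most $\Pi\zeta^3|Z|^{1/2}$. They still make at most $\Pi\zeta^2|Z|$ agents bad. Their combined error in the settlement is at most $\Pi\zeta|Z|^{1/2}$, which is negligible by (8). All final stakes are at most $\Pi\zeta$, so (16) gives $\sum_{j\notin B}C_j=O(\mathcal V)$. The rest of the proof is unchanged and gives error $O(\mathcal V)$. Take $t$ to be a sufficiently small constant multiple of $k^2/\log^2k$. □
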